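# Worst-Case Analysis of Event- versus Time-Triggered Consensus for Single Integrators with Symmetric Convex Triggering Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered consensus can perform worse than time-triggered consensus at the same average triggering rate. We determine how much worse. We consider single-integrator agents with Brownian noise and a quadratic disagreement cost. All agents are reset to consensus, without delay or loss, whenever their displacement since the last event leaves a fixed origin-symmetric convex region. For every number of agents, connected undirected graph and positive definite noise covariance, the cost is at most $5/3$ times the time-triggered cost. We also find the exact worst case for every choice of monitored linear signals. For independent unit noise and rules based on relative states, it equals $5/3-4\lambda_2/(3\operatorname{tr}L)$, where $L$ is the graph Laplacian and $\lambda_2$ the algebraic connectivity. On the all-to-all graph with sufficiently strong common noise, the usual decentralized level rule loses to time-triggered control for every number of agents, and its cost ratio tends to $5/3$ as the correlation tends to one. No finite bound holds if symmetry or convexity is dropped.

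**Keywords:** Multi-agent systems, event-triggered control, consensus, Brownian exit times.

## I. Introduction

For one noisy integrator, event-triggered control (ETC) with a level rule incurs one third of the cost of time-triggered control (TTC) at the same average rate [1]. Packet loss and medium access can reduce or reverse this advantage [2], [3]. For multi-agent systems (MAS), the survey [4] pointed to a lack of comparable performance analyses.

Meister, Aurzada, Lifshits and Allgöwer [5] showed that the advantage can disappear in an MAS even with ideal communication. If each agent compares its own displacement with a common threshold, then TTC outperforms ETC for all sufficiently large numbers of agents, while the cost ratio tends to one. The result was extended to connected graphs in [6], and shared network effects were studied in [7]. For a multidimensional integrator, [8] proved that triggering on the Euclidean norm beats TTC in every dimension, whereas triggering on the maximum norm eventually loses. The best rule for that system is known in closed form [9].

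These works concern particular or optimal rules. They leave open how large the loss found in [5] can become for other thresholds, triggering signals or noise correlations. To our knowledge, no sharp bound of this kind has been available.

We answer this question for all static rules whose triggering region is convex and symmetric about the origin, keeping the instantaneous network-wide resets of [5], [6]. Our contributions are the following.

- The cost ratio never exceeds $5/3$. For each graph, noise covariance and space of monitored signals, we compute its maximum and identify all maximizers (Theorem 2).
- The normalized inter-event time is dominated in convex order by that of the scalar level rule (Theorem 1). This yields sharp bounds for non-quadratic costs as well.
- For the rule and graph of [5], sufficiently strong common noise makes TTC superior from two agents on. We determine the order of the loss uniformly in the number of agents and show that $5/3$ is approached (Theorem 3).

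The proofs use Payne's gradient bound for the torsion function [10], [11], the convexity of its level sets [12], [13], and a comparison argument in the manner of Hajek [14]. The variance bound in Theorem 1 follows quickly from Payne's inequality and may be familiar to specialists. Slabs are extremal here, as they are in the S-inequality for Gaussian measures [15], which we do not use.

Section II formulates the problem, and Section III contains the results. Section IV gives closed-form examples and counterexamples, and Section V concludes.

## II. Setup and Problem Formulation

Consider $N\ge2$ agents with joint dynamics
$$\mathrm dx=u\,\mathrm dt+\mathrm dv,\qquad x(0)=0,$$
where $v$ is a Brownian motion in $\mathbb R^N$ with positive definite covariance $\Sigma$ per unit time. Let $L$ be the Laplacian of a connected undirected graph with positive edge weights. We denote its second smallest eigenvalue by $\lambda_2$ and its smallest diagonal entry by $d_{\min}$. Performance is measured by
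$$J=\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E\big[x(t)^\top Lx(t)\big]\,\mathrm dt. \tag{1}$$

At each event time $t_k$, an impulsive input resets all agents to a common value, and $x(t_k)$ denotes the state after the reset. The input vanishes between events.

Under TTC, events are periodic. Under ETC, the next event occurs as soon as
$$x(t)-x(t_k)\notin K. \tag{2}$$
We call $K$ *admissible* if it is open, convex, nonempty, different from $\mathbb R^N$, and satisfies $K=-K$. Equivalently, (2) compares a nonzero seminorm with a threshold. Examples include:

- the *boxes* $\prod_i(-\Delta_i,\Delta_i)$, which describe decentralized level rules;
- thresholds on edge differences or neighborhood sums;
- the *slabs* $\{x:|a^\top x|<\Delta\}$, which test one scalar signal.

The setting of [5] is $\Sigma=I$, the all-to-all graph, and $K=(-\Delta,\Delta)^N$.

Given a subspace $\mathcal C\ne\{0\}$, we say that $K$ *monitors* $\mathcal C$ if $K+\mathcal C^\perp=K$. The rule then depends only on the signals $a^\top x$ with $a\in\mathcal C$. Every rule monitors $\mathbb R^N$. Rules based on relative states monitor $\mathbf 1^\perp$, where $\mathbf 1$ is the vector of ones.

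Let $T=\inf\{t>0:v(t)\notin K\}$ be the first inter-event time, and put
$$\mu=\mathbb E[T],\qquad \gamma^2=\mathbb V[T]/\mu^2 .$$
We compare the schemes at equal average rates through
$$\rho(K)=J_{\rm ET}/J_{\rm TT}(\mu),$$
where $J_{\rm TT}(\mu)$ is the cost of TTC with period $\mu$. Our aim is to maximize $\rho(K)$.

*Remark 1.* By Brownian scaling, $\rho$ and $\gamma$ do not change under dilations of $K$. The results therefore hold at every average triggering rate.

## III. Main Results

We first express the cost ratio through two quantities, the variability of $T$ and the information that the absence of an event carries about the state. We then bound both.

### A. Preliminaries

Write $v=\Sigma^{1/2}B$ with a standard Brownian motion $B$, and set
$$D=\Sigma^{-1/2}K,\qquad \mathcal S=\Sigma^{1/2}\mathcal C,\qquad A=\frac{\Sigma^{1/2}L\Sigma^{1/2}}{\operatorname{tr}(L\Sigma)} .$$
Then $T$ is the exit time of $B$ from the admissible set $D$. The matrix $A$ is positive semidefinite with trace one. If $K$ monitors $\mathcal C$, then $D+\mathcal S^\perp=D$.

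Throughout, $\tau$ denotes the exit time of a scalar standard Brownian motion from $(-1,1)$. When it starts at zero, $\mathbb E[\tau]=1$, $\mathbb E[\tau^2]=5/3$ and $\mathbb E[\tau^3]=61/15$.

Let $g(y)$ be the mean exit time from $D$ when $B$ starts at $y$, and define
$$z(y)=\mu-g(y).$$
Each boundary point of $D$ lies on the boundary of a slab $\{|\nu^\top y|<b\}\supset D$ with $|\nu|=1$, and then $g(y)\le b^2-(\nu^\top y)^2$. Hence $T$ has all moments, and $g$ is bounded and vanishes continuously on $\partial D$. Inside $D$, the function $z$ is smooth and even, with $z(0)=0$ and $\nabla^2z=2$, where $\nabla^2$ is the Laplace operator.

**Fact 1.** *For every admissible region,*
$$\mathbb V[T]=\mathbb E\int_0^T|\nabla z(B_t)|^2\,\mathrm dt,\qquad \mathbb E\int_0^Tz(B_t)\,\mathrm dt=\frac{\mu^2-\mathbb V[T]}2 . \tag{3}$$

*Proof.* See the appendix. ∎

The information carried by the absence of an event is measured by the matrix
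$$\Gamma=\mathbb E\int_0^T\big(tI-B_tB_t^\top\big)\,\mathrm dt .$$

**Fact 2.** *For every admissible region, $\Gamma$ is positive semidefinite. If $K$ monitors $\mathcal C$, the range of $\Gamma$ lies in $\mathcal S$. Moreover, with the Frobenius norm $\|\cdot\|_F$,*
$$\operatorname{tr}\Gamma=2\,\mathbb E\int_0^TB_t^\top\nabla z(B_t)\,\mathrm dt, \tag{4}$$
$$\operatorname{tr}(A\Gamma)\le\|A\|_F\sqrt{2\,\mathbb V[T]\,\mathbb E[T^2]} . \tag{5}$$

*Proof.* See the appendix. ∎

### B. Time-Triggered Control

Since $\mathbb E[v(t)^\top Lv(t)]=t\operatorname{tr}(L\Sigma)$, averaging over one period gives
$$J_{\rm TT}(\mu)=\operatorname{tr}(L\Sigma)\,\frac\mu2 .$$
For $\Sigma=I$, this is the formula of [5], [6].

### C. Event-Triggered Control

The noise increments over the cycles between events are independent and identically distributed, and $L\mathbf 1=0$. As in [5, Fact 1], the renewal-reward theorem gives $J_{\rm ET}=\mu^{-1}\mathbb E\int_0^Tv^\top Lv\,\mathrm dt$. Consequently,
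$$\rho(K)=\frac2{\mu^2}\,\mathbb E\int_0^TB_t^\top AB_t\,\mathrm dt=1+\gamma^2-\frac{2\operatorname{tr}(A\Gamma)}{\mu^2}. \tag{6}$$

Two gradient bounds control the terms in (6). The first is Payne's inequality [10], [11], whose proof we include. The second comes from applying the classical slab barrier to every level set of $z$.

**Lemma 1.** *On an admissible set $D$,*
$$|\nabla z(y)|^2\le4z(y), \tag{7}$$
$$|\nabla z(y)|^2\le2\,y^\top\nabla z(y). \tag{8}$$
*For each of the two inequalities, equality holds throughout $D$ if and only if $D$ is a slab.*

*Proof.* Exhaust $D$ by an increasing sequence of bounded admissible sets with smooth boundaries. Their mean exit time functions $g_j$ increase to $g$. The functions $g_j+|y|^2/N$ are harmonic, so Harnack's theorem gives locally uniform convergence of all derivatives. It therefore suffices to prove (7) and (8) for smooth bounded $D$.

On a bounded convex domain, $\sqrt g$ is concave; see [12] for the plane and [13] for all dimensions. Thus the sublevel sets of $z$ are convex and symmetric, and $z\ge z(0)=0$. Let $H$ denote the Hessian of $z$.

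To prove (7), fix $c>4$ and consider a point at which $P=|\nabla z|^2-cz$ attains its maximum over $\overline D$. Suppose that $\nabla z\ne0$ there.

- If the point is interior, then $\nabla P=0$ gives $H\nabla z=\frac c2\nabla z$. Hence $\nabla^2P=2\|H\|_F^2-2c\ge c^2/2-2c>0$, which is impossible at a maximum.
- If the point is on the boundary, let $\nu$ be the outer normal and $\kappa\ge0$ the sum of the principal curvatures. Then $z_\nu>0$ and $z_{\nu\nu}+\kappa z_\nu=2$. Hence $P_\nu=z_\nu(4-2\kappa z_\nu-c)<0$, which is again impossible.

So $\nabla z=0$ at the maximum, where $P=-cz\le0$. Letting $c\downarrow4$ proves (7).

To prove (8), fix $y\in D$ with $\nabla z(y)\ne0$, and put
$$\nu=\frac{\nabla z(y)}{|\nabla z(y)|},\qquad b=\nu^\top y,\qquad D'=\{w\in D:z(w)<z(y)\}.$$
The set $D'$ is convex, and $y$ is a smooth boundary point with outer normal $\nu$. By symmetry, $D'\subset\{w:|\nu^\top w|<b\}$. Since $z(y)<\mu$, the closure of $D'$ lies in $D$, and $z=z(y)$ on $\partial D'$. The function
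$$h(w)=b^2-(\nu^\top w)^2+z(w)-z(y)$$
is therefore harmonic in $D'$ and nonnegative on $\partial D'$. By the maximum principle, $h\ge0$ in $D'$. As $h(y)=0$, its derivative at $y$ in the inward direction $-\nu$ is nonnegative. This means $|\nabla z(y)|\le2b$, which is (8).

For a slab with unit normal $e$, we have $z(y)=(e^\top y)^2$, so both bounds are equalities.

Conversely, suppose one of them is an equality throughout an admissible $D$. Both right-hand sides have Laplacian $8$, so $\|H\|_F^2=4$. The entries of $H$ are harmonic, and therefore
$$0=\nabla^2\|H\|_F^2=2\sum_{i,j}|\nabla H_{ij}|^2 .$$
Thus $H$ is constant and $z(y)=y^\top Hy/2$. Either equality now gives $H^2=2H$. Since $\operatorname{tr}H=2$, we get $H=2ee^\top$ for a unit vector $e$. Finally, $g=\mu-(e^\top y)^2$ is positive in $D$ and zero on $\partial D$, so $D$ is a slab. ∎

The first bound implies that no admissible rule has more variable inter-event times than the scalar rule of [1].

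**Theorem 1.** *For every admissible region and every convex function $\varphi:[0,\infty)\to\mathbb R$,*
$$\mathbb E[\varphi(T/\mu)]\le\mathbb E[\varphi(\tau)]. \tag{9}$$
*In particular, $\gamma^2\le2/3$, and $\gamma^2=2/3$ holds exactly for slabs.*

*Proof.* By Fact 1,
$$2\mu^2-3\mathbb V[T]=\mathbb E\int_0^T\big(4z-|\nabla z|^2\big)(B_t)\,\mathrm dt .$$
Every nonempty open subset of $D$ is visited before $T$ with positive probability. Lemma 1 thus gives the statements about $\gamma$.

For (9), scale $D$ so that $\mu=1$. Since the means agree, it suffices [16, Sec. 3.A] to show that
$$\mathbb E[(T-s)_+]\le\mathbb E[(\tau-s)_+]\quad\text{for all }s>0. \tag{10}$$

For the scalar Brownian motion started at $\xi\in[-1,1]$, let
$$U(t,\xi)=\mathbb P_\xi(\tau>t),\qquad w(t,\xi)=\mathbb E_\xi[(\tau-t)_+].$$
Then $w_t=\frac12w_{\xi\xi}=-U$. Define $\Psi(t,\zeta)=w(t,\sqrt\zeta)$ for $\zeta\in[0,1]$. The cosine expansion of $w$ shows that $\Psi$ is smooth for $t>0$, including at $\zeta=0$. It is bounded and continuous up to $t=0$, and
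$$\Psi_t=\Psi_\zeta+2\zeta\Psi_{\zeta\zeta},\qquad\Psi(0,\zeta)=1-\zeta,\qquad\Psi(t,1)=0 .$$
Furthermore,
$$\Psi_\zeta(t,\xi^2)=\frac{w_\xi(t,\xi)}{2\xi}=-\frac1\xi\int_0^\xi U(t,\xi')\,\mathrm d\xi' .$$
By Anderson's inequality, recalled in the appendix, $U(t,\cdot)$ is nonincreasing on $[0,1]$. The last expression is therefore nondecreasing in $\xi$, so $\Psi_{\zeta\zeta}\ge0$.

The process $Z_t=z(B_t)$ takes values in $[0,1]$ up to time $T$ and satisfies $\mathrm dZ_t=\mathrm dt+\nabla z(B_t)^\top\mathrm dB_t$. For $t<s\wedge T$, the drift of $\Psi(s-t,Z_t)$ equals
$$\tfrac12\big(|\nabla z(B_t)|^2-4Z_t\big)\,\Psi_{\zeta\zeta}(s-t,Z_t),$$
which is nonpositive by (7). Stopped at $s\wedge T$, this process is a bounded supermartingale.

Its initial value is $\mathbb E[(\tau-s)_+]$. Its terminal value is $g(B_s)1_{\{T>s\}}$, whose expectation is $\mathbb E[(T-s)_+]$ by the Markov property. This proves (10). ∎

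Together with (6) and Fact 2, Theorem 1 already gives $\rho\le5/3$. To state the exact worst case, define
$$\eta(a)=\frac{a^\top\Sigma L\Sigma a}{(a^\top\Sigma a)\operatorname{tr}(L\Sigma)},\qquad\theta=\min_{a\in\mathcal C\setminus\{0\}}\eta(a).$$
The number $\eta(a)\in[0,1]$ is the fraction of the expected disagreement that is explained by the signal $a^\top v$.

**Theorem 2.** *Every admissible region $K$ that monitors $\mathcal C$ satisfies*
$$1+\gamma^2-4\gamma\|A\|_F\ \le\ \rho(K)\ \le\ 1+(1-2\theta)\gamma^2 . \tag{11}$$
*Over all these regions,*
$$\max_K\rho(K)=\frac53-\frac43\,\theta . \tag{12}$$
*The maximizers are exactly the slabs $\{|a^\top x|<\Delta\}$ with $a\in\mathcal C$ and $\eta(a)=\theta$. For $\mathcal C=\mathbb R^N$, the maximum is $5/3$.*

*Proof.* The lower bound in (11) follows from (5), (6) and $\mathbb E[T^2]\le5\mu^2/3$, because $2\sqrt{10/3}<4$.

For the upper bound, (3), (4) and (8) give
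$$\operatorname{tr}\Gamma\ge\mathbb V[T], \tag{13}$$
with equality exactly for slabs. The substitution $e=\Sigma^{1/2}a/|\Sigma^{1/2}a|$ shows that $\theta$ is the minimum of $e^\top Ae$ over unit vectors $e\in\mathcal S$. By Fact 2 and the spectral decomposition of $\Gamma$,
$$\operatorname{tr}(A\Gamma)\ge\theta\operatorname{tr}\Gamma\ge\theta\,\mathbb V[T]. \tag{14}$$
Inserting this into (6) proves (11).

A slab with normal $a$ monitors the line spanned by $a$. Fact 2 and the equality in (13) thus give $\Gamma=\mathbb V[T]\,ee^\top$. Since $\gamma^2=2/3$, we obtain
$$\rho\big(\{|a^\top x|<\Delta\}\big)=\tfrac53-\tfrac43\eta(a). \tag{15}$$
This slab monitors $\mathcal C$ if and only if $a\in\mathcal C$.

Now let $K$ not be a slab. Then $\dim\mathcal S\ge2$, and $\operatorname{tr}A=1$ implies $\theta\le1/2$.

- If $\theta<1/2$, then (11) and $\gamma^2<2/3$ give $\rho(K)<5/3-4\theta/3$.
- If $\theta=1/2$, the same conclusion follows because (13) is strict.

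This proves (12) and identifies the maximizers. Finally, $\eta(\Sigma^{-1}\mathbf 1)=0$, so $\theta=0$ for $\mathcal C=\mathbb R^N$. ∎

For independent noise, the worst case is determined by familiar graph parameters.

**Corollary 1.** *Let $\Sigma=I$.*

*(a) Over admissible rules based on relative states,*
$$\max_K\rho(K)=\frac53-\frac{4\lambda_2}{3\operatorname{tr}L}.$$

*(b) Over decentralized level rules with finite individual thresholds,*
$$\sup_K\rho(K)=\frac53-\frac{4d_{\min}}{3\operatorname{tr}L},$$
*and the supremum is not attained.*

*Proof.* Part (a) is (12) for $\mathcal C=\mathbf 1^\perp$.

For a box, changing the sign of one coordinate of $B$ does not change $T$. Hence $\Gamma$ is diagonal, and (14) holds with $d_{\min}/\operatorname{tr}L\le1/2$ in place of $\theta$. A box is not a slab, so the last part of the preceding proof gives the strict upper bound.

For the converse, fix the threshold of an agent of minimal degree and let all other thresholds increase to infinity. By monotone convergence in (6), the ratio tends to (15) with $\eta=d_{\min}/\operatorname{tr}L$. ∎

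On the all-to-all graph, these values are $\frac53-\frac4{3(N-1)}$ and $\frac53-\frac4{3N}$. On that graph, with $\Sigma=I$, all admissible relative rules are thus at least as good as TTC if and only if $N\le3$. All decentralized level rules are so if and only if $N=2$.

*Remark 2.* The proof of (12) uses only that $A$ is positive semidefinite with trace one. It also applies to an $n$-dimensional integrator with standard noise, cost $|x|^2$ and resets to the origin, the type of problem studied in [8]. The worst ratio is then $5/3-4/(3n)$. In particular, for $n=2$, level triggering with any norm strictly outperforms TTC.

Theorem 1 also gives sharp bounds for other measures of disagreement.

**Corollary 2.** *Replace $x^\top Lx$ in (1) by $\|x\|^p$, where $p>0$ and $\|\cdot\|$ is a nonzero seminorm with $\|\mathbf 1\|=0$. Then the maximum of $\rho$ over all admissible regions is $\mathbb E[\tau^{1+p/2}]$.*

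*Proof.* By the Gaussian correlation inequality [17], closed symmetric convex sets are nonnegatively correlated under a centered Gaussian measure in finite dimensions. Apply this to the event $\{\|v(t)\|\le c\}$ and the event that $v\in\lambda\overline K$ on a finite grid in $[0,t]$. Refining the grid and then letting $\lambda\uparrow1$ yields
$$\mathbb P(\|v(t)\|>c,\ T>t)\le\mathbb P(\|v(t)\|>c)\,\mathbb P(T>t).$$
Hence
$$\mathbb E\big[\|v(t)\|^p1_{\{T>t\}}\big]\le t^{p/2}\,\mathbb E[\|v(1)\|^p]\,\mathbb P(T>t).$$
Integrating over $t$ and dividing by the TTC cost per period gives $\rho\le\mathbb E[(T/\mu)^{1+p/2}]$. By (9), this is at most $\mathbb E[\tau^{1+p/2}]$.

For the slab with $a=\Sigma^{-1}\mathbf 1$, the process $a^\top v$ is independent of the projection of $v$ onto $\mathbf 1^\perp$. All the inequalities are then equalities. ∎

For example, the sharp factor is $5/3$ for the squared diameter $\max_{i,j}(x_i-x_j)^2$, and $61/15$ for its fourth power.

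### D. Event-Triggered Control under Common Noise

The maximizers in Theorem 2 watch the least informative signal. The decentralized rule of [5] comes close to doing so when the agents share a disturbance, because a common displacement triggers events without causing disagreement.

Consider the all-to-all graph, the region $K=(-\Delta,\Delta)^N$, and
$$\Sigma=(1-r)I+r\mathbf 1\mathbf 1^\top,\qquad0\le r<1. \tag{16}$$
Each agent is still driven by a standard Brownian motion, and $r=0$ is the setting of [5]. Denote the cost ratio by $\rho_{N,r}$.

**Theorem 3.** *(a) For every $N\ge2$, we have $\rho_{N,r}\to5/3$ as $r\uparrow1$.*

*(b) There are absolute constants $r_0<1$ and $c_1,c_2>0$ such that, for all $N\ge2$ and all $r\in[r_0,1)$,*
$$\frac{c_1}{1+(1-r)\ln N}\le\rho_{N,r}-1\le\frac{c_2}{1+(1-r)\ln N}.$$

*Proof.* Take $\Delta=1$ and write $v_i=\sqrt r\,W_0+\sqrt{1-r}\,W_i$ with independent standard Brownian motions $W_0,\dots,W_N$.

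(a) With $W=(W_1,\dots,W_N)^\top$, the factor $1-r$ cancels from the ratio, and
$$\rho_{N,r}=\frac{2\,\mathbb E\int_0^TW^\top LW\,\mathrm dt}{\mu^2\operatorname{tr}L}.$$
Let $\tau$ be the exit time of $W_0$ from $(-1,1)$. Almost surely, $|W_0|$ exceeds one at times arbitrarily soon after $\tau$. Hence $T\to\tau$ almost surely as $r\uparrow1$.

The time $T$ is bounded by the exit time of $v_1$, whose law does not depend on $r$. By uniform integrability, $\mu\to1$. Since $\tau$ is independent of $W$, Fatou's lemma gives $\liminf\rho_{N,r}\ge\mathbb E[\tau^2]=5/3$. Theorem 2 supplies the matching upper bound.

(b) Let $r\ge1/2$, and put
$$b=\sqrt{2\ln N},\qquad s=\sqrt{1-r}\,b,\qquad S=\max_i\sup_{t\le1}|v_i(t)| .$$
By scaling, $T$ has the law of $S^{-2}$. We first show that $\gamma^2$ is of order $1/(1+s^2)$.

Choose an absolute constant $c_0>0$ such that, for all $N\ge2$, each of the events
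$$\sup_{t\le1}|W_0(t)|\le c_0,\qquad\max_{i\ge1}\sup_{t\le1}|W_i(t)|\le b+c_0,\qquad\max_{i\ge1}W_i(1)\ge b-c_0$$
has probability at least $7/8$. For the first two, this is possible by the reflection principle and a union bound. For the third, it follows from the classical fact that $\max_{i\ge1}W_i(1)-b\to0$ in probability. Thus
$$\mathbb P(|S-s|\le2c_0)\ge5/8. \tag{17}$$

*Lower bound on $\gamma$.* Set $\sigma=s+2c_0$. If the third event occurs and $W_0(1)\ge\sqrt2(3c_0+1)$, then $S\ge\sigma+1$. By independence and (17), there is an absolute constant $p_0>0$ such that
$$\mathbb P\big(T\le(\sigma+1)^{-2}\big)\ge p_0,\qquad\mathbb P\big(T\ge\sigma^{-2}\big)\ge p_0 .$$
Compare $\mu$ with the midpoint of $(\sigma+1)^{-2}$ and $\sigma^{-2}$. On at least one of these two events,
$$\Big|\frac T\mu-1\Big|\ge\frac{\sigma^{-2}-(\sigma+1)^{-2}}{\sigma^{-2}+(\sigma+1)^{-2}}\ge\frac1{\sigma+1}.$$
Therefore,
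$$\gamma^2\ge p_0\,(s+2c_0+1)^{-2}. \tag{18}$$

*Upper bound on $\gamma$.* Let $s_0$ be the median of $S$. Then $\mu\ge s_0^{-2}/2$, and $|s_0-s|\le2c_0$ by (17). The variable $S$ is the supremum of a centered Gaussian process with variances at most one. Gaussian concentration about the median [18] thus gives
$$\mathbb E[(S-s_0)^2]\le1,\qquad\mathbb P(S<s_0/2)\le e^{-s_0^2/8}.$$
The difference $|S^{-2}-s_0^{-2}|$ is at most $6|S-s_0|/s_0^3$ if $S\ge s_0/2$, and at most $S^{-2}$ otherwise. The Cauchy–Schwarz inequality and (9) with $\varphi(t)=t^4$ yield
$$\gamma^2\le\frac{\mathbb E[(S^{-2}-s_0^{-2})^2]}{\mu^2}\le\frac{144}{s_0^2}+\mathbb E[\tau^4]^{1/2}e^{-s_0^2/16}.$$
We use this for $s\ge4c_0$, and $\gamma^2\le2/3$ otherwise. This gives $\gamma^2\le C/(1+s^2)$ with an absolute constant $C$.

*Conclusion.* The upper bound in (b) now follows from (11).

For the lower bound, note that $A=L/\operatorname{tr}L$, so $\|A\|_F=(N-1)^{-1/2}$. By (18) and $s\le b$, there is an $N_1$, independent of $r$, such that $4\|A\|_F\le\gamma/2$ for $N\ge N_1$. For these $N$, (11) gives $\rho_{N,r}-1\ge\gamma^2/2$, and (18) applies.

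For the finitely many $N<N_1$, part (a) provides $r_0\in[1/2,1)$ such that $\rho_{N,r}\ge3/2$ whenever $r\ge r_0$. Decreasing $c_1$ if necessary completes the proof. ∎

For $r=0$, (11) and [5, Lemma 1] give $\rho_{N,0}-1\sim\pi^2/(6\ln^2N)$. A fixed correlation $r\ge r_0$ therefore raises the loss from order $1/\ln^2N$ to order $1/\ln N$, and lowers the critical number of agents to two. The proof does not give a numerical value for $r_0$.

## IV. Examples

The following examples can be evaluated exactly, so no simulation is needed.

**Euclidean-norm triggering.** Let $K$ be a Euclidean ball, with the all-to-all graph and covariance (16). After a rotation and a dilation,
$$D=\Big\{y:\sum_ip_iy_i^2<1\Big\},\qquad p_1=\frac{1+(N-1)r}N,\qquad p_2=\dots=p_N=\frac{1-r}N .$$
Here $y_1$ is the consensus direction. We have $g=1-\sum_ip_iy_i^2$ and $\mu=1$.

Put $G=\mathbb E\int_0^Tg(B_t)\,\mathrm dt$ and $Q_i=\mathbb E\int_0^TB_i(t)^2\,\mathrm dt$. Dynkin's formula for $gy_i^2$ gives $(1+4p_i)Q_i=G$. In addition, $G+\sum_ip_iQ_i=\mu=1$. Since $\rho=2Q_2$,
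$$\rho=\frac2{(1+4p_2)\big(1+\frac{p_1}{1+4p_1}\big)+(N-1)p_2}\ \xrightarrow[N\to\infty]{}\ \frac{1+4r}{1+4r-2r^2}.$$

| | $r=0$ | $r=0.5$ | $r=0.9$ | $r=0.99$ |
|---|---|---|---|---|
| $N=2$ | 0.500 | 0.762 | 1.345 | 1.628 |
| $N=10$ | 0.833 | 1.077 | 1.499 | 1.648 |
| $N\to\infty$ | 1.000 | 1.200 | 1.544 | 1.653 |

*Table I. Ratio $J_{\rm ET}/J_{\rm TT}$ for Euclidean-norm triggering.*

This rule beats TTC for every $N$ under independent noise. For every fixed $r>0$, it loses by a constant factor in large networks.

**Symmetry cannot be dropped.** Let $N=2$ and $\Sigma=I$. Trigger when $X=(v_1-v_2)/\sqrt2$ leaves $(-\alpha,\beta)$, where $\alpha,\beta>0$. Then $\mu=\alpha\beta$ and $\mathbb E\int_0^TX^2\,\mathrm dt=\mathbb E[X_T^4]/6$. Hence
$$\rho=\frac{\alpha^2-\alpha\beta+\beta^2}{3\alpha\beta},$$
which is unbounded as $\alpha/\beta\to0$.

**Convexity cannot be dropped.** Take the all-to-all graph with $N=3$ and $\Sigma=I$. Let $y=(y_1,y_2)$ be orthonormal coordinates of the projection of $v$ onto $\mathbf 1^\perp$, so that $v^\top Lv=3|y|^2$. Trigger when
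$$f(y)=1-y_1^2+y_2^2/5$$
reaches zero. The region $\{f>0\}$ is symmetric and star-shaped. Since $\frac12\nabla^2f=-4/5$, we have $\mu\le5/4$.

Suppose that $\mathbb E\int_0^T|y|^2\,\mathrm dt$ were finite. Then $\mathbb E[|y(t\wedge T)|^4]=8\,\mathbb E\int_0^{t\wedge T}|y(t')|^2\,\mathrm dt'$ would be bounded in $t$. By Doob's inequality, Dynkin's formula would hold at time $T$ for all quartic polynomials.

The polynomial $fy_2^2$ vanishes at the origin and on the boundary, and $\frac12\nabla^2(fy_2^2)=f$. We would obtain $0=\mathbb E\int_0^Tf\,\mathrm dt>0$, a contradiction. Thus $\rho=\infty$. By monotone convergence, intersecting $\{f>0\}$ with large discs gives arbitrarily large finite ratios.

## V. Conclusion

For single-integrator consensus with Brownian noise and instantaneous network-wide resets, a static symmetric convex triggering rule costs at most $5/3$ times as much as TTC at the same average rate. The exact worst case is a threshold on the least informative monitored signal. The loss discovered in [5] is therefore uniformly bounded within this class, and the rule studied there approaches the bound under strong common noise.

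The smallest correlation beyond which that rule loses for every number of agents remains to be determined. The proofs also rely on integrator dynamics and simultaneous resets, so agents with drift, communication delays and local resets require further work.

## Appendix

### A. Proof of Fact 1

By the Markov property, $\mathbb E[T\mid\mathcal F_t]=t\wedge T+g(B_{t\wedge T})$, where $(\mathcal F_t)$ is the filtration of $B$. This martingale is bounded in $L^2$. Itô's formula, localized to compact subsets of $D$, gives
$$T-\mu=-\int_0^T\nabla z(B_t)^\top\mathrm dB_t . \tag{19}$$
The Itô isometry yields the first identity.

The Markov property also gives
$$\mathbb E\int_0^Tg(B_t)\,\mathrm dt=\mathbb E\int_0^T(T-t)\,\mathrm dt=\frac{\mu^2+\mathbb V[T]}2 .$$
Subtracting this from $\mu^2$ yields the second identity.

### B. Proof of Fact 2

We use Anderson's inequality [19], which extends to continuous Gaussian processes [18]. If $X$ is centered Gaussian, $E$ is a symmetric convex Borel set and $h$ is fixed, then $\mathbb P(X+\xi h\in E)$ is even in $\xi\in\mathbb R$ and nonincreasing in $|\xi|$.

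Fix $t>0$ and a unit vector $e$. On $[0,t]$, write
$$B_s=X_s+\frac st\,(e^\top B_t)\,e .$$
The process $X$ is centered Gaussian and independent of $e^\top B_t$. The paths that stay in $D$ form a symmetric convex set. Hence $\mathbb P(T>t\mid e^\top B_t=\xi)$ is nonincreasing in $|\xi|$.

An increasing and a nonincreasing function of the same random variable have nonpositive covariance. Therefore,
$$\mathbb E\big[(e^\top B_t)^21_{\{T>t\}}\big]\le t\,\mathbb P(T>t).$$
Integration over $t$ shows that $\Gamma$ is finite and positive semidefinite.

If $e\in\mathcal S^\perp$, then $e^\top B$ is independent of $T$, so $e^\top\Gamma e=0$. Positive semidefiniteness implies $\Gamma e=0$, which proves the statement about the range.

For a symmetric matrix $R$, define
$$Y_t=t\operatorname{tr}R-B_t^\top RB_t=-2\int_0^t(RB_s)^\top\mathrm dB_s .$$
Since $\Gamma$ is positive semidefinite, the martingale $Y_{t\wedge T}$ is bounded in $L^2$, and
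$$\mathbb E[Y_T^2]=4\,\mathbb E\int_0^TB_t^\top R^2B_t\,\mathrm dt\le2\|R\|_F^2\,\mathbb E[T^2].$$
Optional stopping gives $\mathbb E[Y_T]=0$ and $\mathbb E[Y_t1_{\{T>t\}}]=\mathbb E[Y_T1_{\{T>t\}}]$. Integrating over $t$, we find
$$\operatorname{tr}(R\Gamma)=\mathbb E[TY_T]=\mathbb E[(T-\mu)Y_T].$$
For $R=I$, (19) and the Itô isometry give (4). For $R=A$, the Cauchy–Schwarz inequality gives (5).
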